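# Broximal Gradient Descent Is Optimal: No Acceleration under Pointwise Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broximal Gradient Descent (BroxGD) minimizes the linearized objective over the feasible points in a ball around the current iterate. Its known linear rate is the unaccelerated one. We observe that this rate needs only a *pointwise* condition number: at each feasible point the Hessian has condition number at most $\kappa$, while its scale may vary freely. Our main theorem shows that, under this assumption, no method is faster. Reducing the distance to the solution by a factor $\varepsilon$ requires
$$\Omega(\kappa\log(1/\varepsilon))$$
queries, even for randomized methods that know the constraint set completely and observe the objective in a whole neighborhood of each feasible query. The hard instances are explicit, convex, and of polynomial dimension. Thus BroxGD is minimax optimal up to an absolute constant, and Nesterov's $\sqrt\kappa$ rate does not follow from the conditioning of the Hessians alone.

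## 1 Introduction

We consider the constrained problem
$$\min_{x\in\mathcal X} f(x), \tag{1}$$
where $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $f$ is convex with a unique minimizer $x_\star$ over $\mathcal X$. A familiar rule says that gradient methods need about $\kappa$ iterations per digit of accuracy, where $\kappa$ is the condition number, and that momentum lowers this to $\sqrt\kappa$. The term "condition number" has two readings.

**(i) Global conditioning.** There is one constant $\mu>0$ with $\mu I\preceq\nabla^2f(x)\preceq\kappa\mu I$ for all $x\in\mathcal X$.

**(ii) Pointwise conditioning.** For each $x\in\mathcal X$ there is $\mu(x)>0$ with $\mu(x)I\preceq\nabla^2f(x)\preceq\kappa\mu(x)I$.

Classical theory concerns (i). We determine the complexity of locating $x_\star$ under (ii).

### 1.1 From global to pointwise conditioning

Under (ii), every local quadratic model of $f$ has condition number at most $\kappa$. The class is closed under sums. For example, for $p>2$ and invertible $A_i$, the loss
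$$\sum_i\bigl(1+\|A_ix-b_i\|^2\bigr)^{p/2}$$
satisfies (ii) with $\kappa=(p-1)\max_i\operatorname{cond}(A_i)^2$. It satisfies (i) on $\mathbb R^d$ for no finite $\kappa$.

Each local model can be minimized at the accelerated rate. One might therefore expect an adaptive momentum method to do the same for $f$. We show that this is false.

### 1.2 Broximal gradient descent

Write $\mathbb B(x,t)$ for the closed Euclidean ball. Richtárik, Gruntkowska and Li (2026) study the BroxGD iteration
$$x_{k+1}\in\operatorname*{arg\,min}_{z\in\mathcal X\cap\mathbb B(x_k,t_k)}\langle\nabla f(x_k),z\rangle. \tag{2}$$
Under (i), and with a solution-dependent radius, their Theorem 3.7 contracts $\|x_k-x_\star\|$ by the factor $(\kappa-1)/(\kappa+1)$.

Their proof uses only the angle between $\nabla f(x_k)-\nabla f(x_\star)$ and $x_k-x_\star$. This angle is already controlled by (ii). Their result therefore raises a question: is the unaccelerated rate a weakness of BroxGD, or is it the true complexity of the larger class that its analysis covers?

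### 1.3 Related work

The subproblem in (2) goes back to Ferris and Zavriev (1996), and Garber and Hazan (2016) introduced a relaxed version. Recent work on BroxGD treats composite objectives (Qian and Richtárik, 2026), general norms (Richtárik and Qian, 2026), and quadratic growth (Kolzenburg and Richtárik, 2026).

Acceleration is known to fail in several other settings:

- for nonconvex classes defined by secant or Polyak–Łojasiewicz inequalities (Guille-Escuret et al., 2022; Yue et al., 2023);
- under relative smoothness (Dragomir et al., 2022);
- in hyperbolic geometry (Hamilton and Moitra, 2021);
- with weak proximal oracles (Garber, 2026).

Here the objective is convex, the geometry is Euclidean, and access to $\mathcal X$ is unrestricted. Pointwise conditioning itself appears in geometric function theory, where it says that $\nabla f$ is quasiconformal (Kovalev and Maldonado, 2005).

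### 1.4 Closely related work

Our upper bound is a short adaptation of known arguments. It combines the one-step geometry of Richtárik, Gruntkowska and Li (2026, Theorem 3.1) with geometric radii, as in Goffin (1977) and Qian and Richtárik (2026, Theorem 6.2).

The new result is the lower bound. It borrows four tools:

- the shifted maximum of hidden linear forms, in the tradition of Nemirovski and Yudin (1983);
- local smoothing of that maximum (Guzmán and Nemirovski, 2015);
- smoothing by minimization over a threshold (Ben-Tal and Teboulle, 2007);
- nearly orthogonal vectors built from polynomials (DeVore, 2007).

A standard smoothed maximum hides about $\sqrt\kappa$ directions per halving of the distance. We need to hide about $\kappa$.

## 2 Summary of contributions

**Table 1.** Queries needed to reduce a bound on the distance to $x_\star$ by the factor $\varepsilon$, in high dimension.

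| Conditioning | Lower bound | Upper bound | Method |
|---|---|---|---|
| Global (Nesterov, 2018) | $\Omega(\sqrt\kappa\log\frac1\varepsilon)$, first-order oracle | $O(\sqrt\kappa\log\frac\kappa\varepsilon)$ | accelerated gradient |
| **Pointwise** | $\Omega(\kappa\log\frac1\varepsilon)$, any local oracle (Thm. 3.3) | $O(\kappa\log\frac1\varepsilon)$ (Thm. 3.2) | **BroxGD** |

▷ **Optimality of BroxGD.** The two pointwise bounds match in both $\kappa$ and $\varepsilon$, with no logarithmic gap. The optimal method uses predetermined radii and one local linear minimization per gradient.

▷ **Stronger oracles do not help.** The lower bound allows randomization, function values, Hessians, and unlimited computation with $\mathcal X$, including projections. It covers feasible momentum, Newton, and bundle methods.

▷ **A construction that exploits the constraint.** The feasible set orders the overlaps of any query with the hidden directions. This ordering makes a smoothed maximum flatter on $\mathcal X$ than it is on $\mathbb R^d$.

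## 3 Theory

**Assumption 3.1.** The set $\mathcal X\subseteq\mathbb R^d$ is nonempty, closed, and convex. The function $f$ is $C^2$ on an open set containing $\mathcal X$, attains its minimum over $\mathcal X$, and satisfies
$$0<\lambda_{\max}(\nabla^2f(x))\le\kappa\,\lambda_{\min}(\nabla^2f(x))\qquad(x\in\mathcal X).$$

Such an $f$ is strictly convex on $\mathcal X$, so $x_\star$ is unique.

### 3.1 Linear convergence under pointwise conditioning

**Theorem 3.2 (Upper bound).** Let Assumption 3.1 hold, let $x_0\in\mathcal X$, and let $R>0$ satisfy $R\ge\|x_0-x_\star\|$. Set
$$\theta=\frac{2\sqrt\kappa}{1+\kappa},\qquad \alpha=\frac{\theta}{\sqrt{1+2\theta+2\theta^2}},\qquad q=\sqrt{1-\alpha^2}.$$
Then BroxGD with radii $t_k=\alpha Rq^k$ satisfies, for every $K\ge0$,
$$\|x_K-x_\star\|\le q^KR\le e^{-K/(10\kappa)}R.$$

For large $\kappa$ we have $q=1-(2+o(1))/\kappa$. The proof is in Appendix A.

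### 3.2 A matching lower bound

An oracle is *local* if it gives the same answer at $x$ for any two functions that agree on a neighborhood of $x$. A *$K$-query local method* knows $\mathcal X$, $\kappa$, $x_0$, and $R$. It makes $K$ adaptive, possibly randomized, queries to a local oracle and outputs a point $\hat x$. Queries must lie in $\mathcal X$, since Assumption 3.1 does not control $f$ elsewhere.

**Theorem 3.3 (No acceleration).** There are absolute constants $\kappa_0$ and $C$ with the following property. For every $\kappa\ge\kappa_0$ and every integer $K\ge0$, there are

- a polytope $\mathcal X\subset\mathbb R^d$ of positive diameter, with $d\le C\kappa(K+\kappa)^3$, and
- a finite family of convex $C^2$ functions on $\mathbb R^d$, each satisfying Assumption 3.1 on $\mathcal X$,

such that every $K$-query local method, given any fixed $x_0\in\mathcal X$ and $R=\operatorname{diam}\mathcal X$, satisfies
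$$\mathbb P\Bigl(\|\hat x-x_\star\|\ge\tfrac13e^{-CK/\kappa}R\Bigr)\ge\tfrac34$$
on some member of the family.

The proof occupies Appendices B–D.

**Corollary 3.4 (Minimax complexity).** Let $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/4$. In the worst case over all dimensions and all problems satisfying Assumption 3.1, $\Theta(\kappa\log(1/\varepsilon))$ local queries are necessary and sufficient to obtain $\|\hat x-x_\star\|\le\varepsilon R$ with probability at least $1/2$. BroxGD attains this bound.

*Proof.* By Theorem 3.2, $\lceil10\kappa\ln(1/\varepsilon)\rceil$ queries suffice. By Theorem 3.3, success forces $K\ge(\kappa/C)\ln(1/(3\varepsilon))$. ∎

### 3.3 The geometry of the hard instance

We give an informal description first. The solution is a vertex of $\mathcal X$ that encodes a random word. With high probability, each query reveals at most one new letter. The letters are grouped into blocks of length about $s\asymp\sqrt\kappa$, and each block is hidden by a smoothed maximum. Halving the distance takes order $s$ blocks, hence order $\kappa$ queries.

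Successive blocks receive geometrically decreasing weights. A global condition number would grow exponentially with the number of blocks. The pointwise one does not, provided that solved blocks are switched off gently. A power of order $s$ achieves this.

The main difficulty is that a sharply curved maximum must be accompanied by enough curvature in *every* direction, including the long direction toward $x_\star$. Too much curvature there would move the minimizer. We therefore widen the smoothing as the overlap $\tau$ with the last letter of the block grows.

Widening alone gives curvature of order $1/\tau$, which is not integrable. On $\mathcal X$, however, the overlaps are almost nonincreasing, so the smoothed maximum must spread its weight over many letters. Its curvature then decays like $\tau^{-4/3}$, and the total cost stays bounded.

## 4 Conclusions

Pointwise conditioning suffices for the linear rate of BroxGD, and no local method improves the order of that rate. In the worst case over constraint sets, the gain from $\kappa$ to $\sqrt\kappa$ requires some control of how the scale of the curvature varies between points.

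The theorem has three limits. It measures distance to the solution, which on this class is not interchangeable with the objective gap. Its proof uses the constraint and does not settle the case $\mathcal X=\mathbb R^d$. Finally, its constant is large, so we do not know whether the factor $1-2/\kappa$ is asymptotically exact.

# Appendix

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $a_+=\max\{a,0\}$.

## A Proof of the upper bound

**Step 1: The angle.** Let $x\in\mathcal X$, $e=x-x_\star\ne0$, and $v=\nabla f(x)-\nabla f(x_\star)$. Then $v=Ae$, where $A$ is the average Hessian on $[x_\star,x]$. If $m>0$ is the average of $\lambda_{\min}(\nabla^2f)$ on this segment, then $mI\preceq A\preceq\kappa mI$. Hence $(A-mI)(\kappa mI-A)\succeq0$, which gives
$$(1+\kappa)m\langle v,e\rangle\ge\|v\|^2+\kappa m^2\|e\|^2\ge2\sqrt\kappa\,m\|v\|\|e\|.$$
Thus $v\ne0$ and $\langle v,e\rangle\ge\theta\|v\|\|e\|$.

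**Step 2: One iteration.** Let $x^+$ be a BroxGD step from $x$ with radius $0<t<\theta\|e\|$. First-order optimality of $x_\star$ gives
$$\langle\nabla f(x),x^+-x_\star\rangle\ge\langle v,x^+-x_\star\rangle\ge\|v\|(\theta\|e\|-t)>0.$$
Every point of the segment $(x^+,x_\star]$ is therefore feasible and has a smaller linear cost than $x^+$. All these points must lie outside $\mathbb B(x,t)$. It follows that $\|x^+-x\|=t$ and $\langle x^+-x,x_\star-x^+\rangle\ge0$. Hence
$$\|x^+-x_\star\|^2\le\|x-x_\star\|^2-t^2.$$

**Step 3: Induction.** Suppose $\|x_k-x_\star\|\le Rq^k$. If $t_k<\theta\|x_k-x_\star\|$, Step 2 gives $\|x_{k+1}-x_\star\|\le Rq^{k+1}$. Otherwise,
$$\|x_{k+1}-x_\star\|\le t_k/\theta+t_k=Rq^{k+1},$$
because $\alpha(1+\theta)/\theta=q$. Finally, $\alpha^2\ge\theta^2/5\ge1/(5\kappa)$, so $q\le e^{-1/(10\kappa)}$. ∎

## B The hard instance

Fix integers $n,M\ge1$ and put
$$s=30n,\qquad \delta=\frac1{32s},\qquad T=M(s+1),\qquad r_b^2=2^{-b/n}.$$

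### B.1 The feasible set

Split the *layers* $i=1,\dots,T$ into $M$ consecutive *blocks* of $s+1$ layers. Give position $\ell$ within a block the multiplicity
$$m_\ell=1\quad(\ell\le s),\qquad m_{s+1}=s.$$
If layer $i$ has position $\ell$ in block $b$, define $a_i>0$ by $a_i^2=m_\ell r_b^2/s$. The numbers $a_i^2$ in block $b$ sum to $2r_b^2$.

Choose a prime $D\in[4T/\delta,8T/\delta]$. Let $\mathbb R^d$ be the orthogonal sum of $T$ copies of $\mathbb R^{\mathbb F_D\times\mathbb F_D}$, so that $d=TD^2$.

For a word $u\in\mathbb F_D^T$, write $u_{\le i}$ for its prefix of length $i$. Let $w(u_{\le i})$ be $D^{-1/2}$ times the indicator of the graph of the polynomial $\sum_{j\le i}u_jZ^{j-1}$, placed in the $i$th copy. This is a unit vector. Distinct polynomials of degree below $T$ agree at fewer than $T$ points, so
$$0\le\langle w(u_{\le i}),w(u'_{\le i})\rangle\le\delta\qquad\text{if }u_{\le i}\ne u'_{\le i}. \tag{3}$$
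Define
$$p^u=\sum_{i=1}^Ta_iw(u_{\le i}),\qquad \mathcal X=\operatorname{conv}\{p^u:u\in\mathbb F_D^T\}.$$
By (3),
$$(\operatorname{diam}\mathcal X)^2\le2\sum_ia_i^2\le4\sum_{b=1}^\infty r_b^2. \tag{4}$$

Now fix a word $u$. The vectors $v_i=w(u_{\le i})$ are orthonormal. Define the *overlaps*
$$\xi_i(x)=\langle v_i,x\rangle/a_i.$$
Write $\xi_{b,\ell}$ for the overlap at position $\ell$ of block $b$, and put $\tau_b=\xi_{b,s+1}$. Note that $\|\nabla\tau_b\|=1/r_b$.

For each $x\in\mathcal X$, fix a probability distribution $\nu_x$ on words with $x=\sum_{u'}\nu_x(u')p^{u'}$, chosen independently of $u$. Let $\nu_x[u_{\le i}]$ be the mass of the words beginning with $u_{\le i}$. By (3),
$$\nu_x[u_{\le i}]\le\xi_i(x)\le\min\{1,\ \nu_x[u_{\le i}]+\delta\}. \tag{5}$$
The masses are nonincreasing in $i$. Therefore, on $\mathcal X$,
$$0\le\xi_i\le1,\qquad \xi_{i'}\le\xi_i+\delta\quad(i<i'). \tag{6}$$

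### B.2 Minimizing over a threshold

**Lemma B.1.** Let $\Phi(x,\eta)$ be $C^2$ and convex in the scalar $\eta$. Suppose that for each $x$ there is $\eta(x)$ with $\partial_\eta\Phi=0$ and $\partial^2_\eta\Phi>0$. Then $\eta(\cdot)$ is $C^1$ and $F(x)=\min_\eta\Phi(x,\eta)$ is $C^2$. With derivatives of $\Phi$ evaluated at $(x,\eta(x))$,
$$\nabla F=\nabla_x\Phi,\qquad \langle\nabla^2F\,e,e\rangle=\min_{\dot\eta\in\mathbb R}\bigl\langle\nabla^2\Phi\,(e,\dot\eta),(e,\dot\eta)\bigr\rangle.$$

*Proof.* The minimizer is unique, and it is $C^1$ by the implicit function theorem. Differentiating $F(x)=\Phi(x,\eta(x))$ gives the first formula. Differentiating again gives the Schur complement of $\partial_\eta^2\Phi$ in $\nabla^2\Phi$, which is the second. ∎

### B.3 Softened quadratics

Define
$$\omega(t)=\begin{cases}1,&t\le1/s,\\ \max\{1/s,\ (st)^{-4/3}\},&t>1/s.\end{cases}$$
Let $\zeta''=2\omega$ with $\zeta(0)=\zeta'(0)=0$. Then $\zeta\ge0$, and $\zeta(t)=t^2$ for $t\le1/s$. For $t\in[0,1]$,
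$$\zeta(t)\le2\int_0^1\omega\le2\Bigl(\frac1s+\frac3s+\frac1s\Bigr)=\frac{10}s. \tag{7}$$

Write $i\prec b$, $i\in b$, or $i\succ b$ when layer $i$ lies before, in, or after block $b$. For $1\le b\le M+1$, define
$$Q_b(x)=\frac1{r_b^2}\Bigl(\Bigl\|x-\sum_{i\prec b}a_iv_i\Bigr\|^2-\sum_{i\succ b}a_i^2\bigl(\xi_i^2-\zeta(\xi_i)\bigr)\Bigr). \tag{8}$$
In particular, $Q_{M+1}(x)=\|x-p^u\|^2/r_{M+1}^2$.

Let $x_\perp$ be the component of $x$ orthogonal to all $v_i$, and set
$$E_b=\|x_\perp\|^2+\sum_{i\prec b}a_i^2(1-\xi_i)^2.$$
On $\mathcal X$, set also
$$\mu_b=r_b^{-2}\max\{1/s,\ (1+s\tau_b)^{-4/3}\}\quad(b\le M),\qquad \mu_{M+1}=r_{M+1}^{-2}.$$

**Lemma B.2.** Each $Q_b$ is nonnegative, convex, and $C^2$ on $\mathbb R^d$, with $\|\nabla Q_b\|^2\le4Q_b/r_b^2$. On $\mathcal X$,
$$\mu_bI\preceq\nabla^2Q_b\preceq2s\mu_bI, \tag{9}$$
$$E_b/r_b^2\le Q_b\le E_b/r_b^2+3, \tag{10}$$
$$E_b+r_b^2(1-\tau_b)^2\le E_{b+1}\le E_b+2r_b^2\qquad(b\le M). \tag{11}$$

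*Proof.* Expanding (8) gives
$$r_b^2Q_b=E_b+\sum_{i\in b}a_i^2\xi_i^2+\sum_{i\succ b}a_i^2\zeta(\xi_i).$$
So $Q_b\ge0$. Its Hessian has eigenvalue $2\omega(\xi_i)/r_b^2$ along $v_i$ for $i\succ b$, and $2/r_b^2$ on the orthogonal complement of these vectors. The gradient bound holds for every nonnegative function with a $(2/r_b^2)$-Lipschitz gradient.

On $\mathcal X$, (6) gives $\xi_i\le\tau_b+1/s$ for $i\succ b$. Since $\omega$ is nonincreasing, this yields the lower bound in (9). The upper bound follows from $\mu_b\ge1/(sr_b^2)$.

In the expansion, the first sum is at most $2r_b^2$. By (7), the second is at most
$$\frac{10}s\cdot\frac{2r_b^2}{2^{1/n}-1}\le\frac{30n}{s}r_b^2=r_b^2.$$
This proves (10). Finally, (11) follows from the definition of $E_b$ and (6). ∎

### B.4 A smoothed maximum that flattens on the feasible set

Define a smoothing width $\rho$ by $\rho(t)=1/s$ for $t\le1/s$ and
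$$\rho''(t)=s\bigl(1-|st-2|\bigr)_+.$$
Then $\rho$ is convex and $C^2$, with $0\le\rho'\le1$, and $\rho(t)=t-1/s$ for $t\ge3/s$. Thus $s\rho(t)\ge\max\{1,st-1\}$. On $[0,1]$ we obtain
$$1\le s\rho\le s,\qquad s\rho\ge\frac{1+st}3,\qquad \rho''\le Cs(1+st)^{-4/3}. \tag{12}$$

For a block $b\le M$, put
$$z_\ell(x)=16(1-\xi_{b,\ell}(x))-3\ell/s,\qquad \ell=1,\dots,s+1,$$
and define
$$U_b(x)=\min_{\eta\in\mathbb R}\Bigl\{\eta+\rho(\tau_b)+\frac1{3\rho(\tau_b)^2}\sum_{\ell=1}^{s+1}m_\ell(z_\ell-\eta)_+^3\Bigr\}. \tag{13}$$

**Lemma B.3.** The function $U_b$ is convex and $C^2$ on $\mathbb R^d$, with $\|\nabla U_b\|\le17\sqrt s/r_b$. On $\mathcal X$,
$$16(1-\tau_b)-4\le U_b\le16(1-\tau_b)+1, \tag{14}$$
$$\nabla^2U_b\preceq Cs^2\mu_bI. \tag{15}$$

*Proof.* **Step 1: Derivatives.** Abbreviate $\rho=\rho(\tau_b)$ and put $y_\ell=(z_\ell-\eta)_+/\rho$. Stationarity in (13) reads
$$\sum_\ell m_\ell y_\ell^2=1. \tag{16}$$
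As $\eta$ increases, the left side decreases from infinity to zero, with negative derivative wherever it is positive. So Lemma B.1 applies, and $y_\ell\le1$ at the minimizer.

Let $\beta=1-\frac23\sum_\ell m_\ell y_\ell^3$, which lies in $[\frac13,1]$. Then
$$\nabla U_b=\sum_\ell m_\ell y_\ell^2\nabla z_\ell+\beta\rho'\nabla\tau_b.$$
The gradient bound follows from (16) and $\|\nabla z_\ell\|\le16\sqrt s/r_b$.

For a direction $e$, write $\dot z_\ell=\langle\nabla z_\ell,e\rangle$ and $\dot\tau=\langle\nabla\tau_b,e\rangle$. Lemma B.1 gives
$$\langle\nabla^2U_be,e\rangle=\min_{\dot\eta}\frac2\rho\sum_\ell m_\ell y_\ell\bigl(\dot z_\ell-\dot\eta-y_\ell\rho'\dot\tau\bigr)^2+\beta\rho''\dot\tau^2. \tag{17}$$
This is nonnegative, so $U_b$ is convex.

**Step 2: Values on $\mathcal X$.** Since $y_\ell\le1$, we have $U_b\ge\eta+\rho\ge\max_\ell z_\ell$. Testing $\eta=\max_\ell z_\ell$ in (13) gives $U_b\le\max_\ell z_\ell+\rho$.

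By (6), $\xi_{b,\ell}\ge\tau_b-\delta$, so every $z_\ell$ is at most $16(1-\tau_b)$. Also $z_{s+1}\ge16(1-\tau_b)-4$. Together with $\rho\le1$, this proves (14).

**Step 3: The constraint spreads the weights.** By (6), for $\ell<\ell'$,
$$z_{\ell'}\ge z_\ell-16\delta-3(\ell'-\ell)/s\ge z_\ell-4(\ell'-\ell)/s. \tag{18}$$
Let $N=\lceil(s\rho)^{2/3}\rceil$, which is at most $s$.

Fix $\ell$ and consider the positions from $\ell$ to $\min\{\ell+N-1,s+1\}$. Their total multiplicity is at least $N$: either there are $N$ of them, or they include the last position, whose multiplicity is $s$. By (16), one of them satisfies $y_{\ell'}\le N^{-1/2}$. Then (18) gives
$$y_\ell\le N^{-1/2}+\frac{4(N-1)}{s\rho}\le5(s\rho)^{-1/3}.$$
Thus $\bar y=\max_\ell y_\ell$ satisfies, by (12),
$$\bar y/\rho\le5s(s\rho)^{-4/3}\le Cs(1+s\tau_b)^{-4/3}. \tag{19}$$

**Step 4: Curvature on $\mathcal X$.** Choose $\dot\eta=0$ in (17). Using $\sum_\ell m_\ell y_\ell^3\le\bar y$ and $0\le\rho'\le1$, we obtain
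$$\langle\nabla^2U_be,e\rangle\le\frac{4\bar y}\rho\Bigl(\sum_\ell m_\ell\dot z_\ell^2+\dot\tau^2\Bigr)+\rho''\dot\tau^2.$$
The definition of $a_i$ and the orthonormality of the $v_i$ give
$$\sum_\ell m_\ell\dot z_\ell^2\le256s\|e\|^2/r_b^2,\qquad \dot\tau^2\le\|e\|^2/r_b^2.$$
Now (12) and (19) yield (15). ∎

### B.5 The objective

For $b=1,\dots,M$, define
$$H_{2b-1}=Q_b+U_b-8,\qquad H_{2b}=Q_b+16(1-\tau_b)-5.$$
Add a final term $H_{2M+1}=Q_{M+1}+2$.

The odd term of a block hides its letters. The even term has a smaller gradient and will supply curvature when the odd term is switched off.

Set $c_j=32^{-j}$. Let $B_j=2$ for odd $j$ and $B_j=4s$ for even $j$. The objective is
$$f_u(x)=\min_{\eta\in\mathbb R}\Bigl\{\eta+\sum_{j=1}^{2M+1}\frac{c_j}{B_j+1}\Bigl(H_j(x)-\frac\eta{c_j}\Bigr)_+^{B_j+1}\Bigr\}. \tag{20}$$

Put $Y_j=(H_j-\eta/c_j)_+$ and $\pi_j=Y_j^{B_j}$. Stationarity in (20) reads $\sum_j\pi_j=1$, so Lemma B.1 applies as it did to (13). From now on, $\eta$, $Y_j$, and $\pi_j$ are evaluated at the minimizer. In particular, $Y_j\le1$. Call an index $j$ *active* if $Y_j>0$.

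We have $\nabla f_u=\sum_jc_j\pi_j\nabla H_j$ and
$$\langle\nabla^2f_ue,e\rangle=\sum_jc_j\pi_j\langle\nabla^2H_je,e\rangle+\min_{\dot\eta}\sum_jc_jB_jY_j^{B_j-1}\Bigl(\langle\nabla H_j,e\rangle-\frac{\dot\eta}{c_j}\Bigr)^2. \tag{21}$$
Every $H_j$ is convex, so $f_u$ is convex and $C^2$ on $\mathbb R^d$.

## C The pointwise condition number

For $x\in\mathcal X$, let $J$ be the first index with $H_J(x)\ge2$. It exists because $H_{2M+1}\ge2$.

**Lemma C.1 (Active terms).** At every $x\in\mathcal X$:

1. $\eta>0$, and $c_jH_j<\eta$ for all $j>J$.
2. If $J\ge2$, then $H_j\le30$ for all $j\le J$.
3. Every active odd index satisfies $j\ge J-1$. Every active even index satisfies $j\ge J-22n$.

*Proof.* **Step 1: Growth of consecutive terms.** By (14),
$$2\le H_{2b}-H_{2b-1}\le7. \tag{22}$$
By (10), (11), and $r_b^2\le2r_{b+1}^2$, we have $Q_{b+1}\le2Q_b+7$. Also $H_{2b+1}\le Q_{b+1}+9$ and $Q_b\le H_{2b}+5$. Hence $H_{2b+1}\le2H_{2b}+26$. For both parities of $j$, it follows that
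$$\max\{H_{j+1},2\}\le15\max\{H_j,2\}. \tag{23}$$
This proves claim 2.

**Step 2: Later terms are inactive.** Since $Y_J\le1$,
$$\eta\ge c_J(H_J-1)\ge c_JH_J/2>0.$$
For $j>J$, (23) gives $c_jH_j\le(15/32)^{j-J}c_JH_J<\eta$. This proves claim 1.

**Step 3: Active terms are close to $J$.** An active index has $H_j>0$, because $\eta>0$. If $j<2M+1$ is odd, then (22) gives $H_{j+1}>2$, so $J\le j+1$. The case $j=2M+1$ is immediate.

Now let $j=2b$ be active. By (10),
$$E_b/r_b^2+16(1-\tau_b)>2.$$
So either $E_b>r_b^2$ or $1-\tau_b>1/16$. In both cases, (11) gives $E_{b+1}\ge r_b^2/256$.

Put $b'=b+11n$. If $b'\le M$, then
$$H_{2b'}\ge E_{b'}/r_{b'}^2-5\ge2^{11}/256-5=3,$$
so $J\le2b'$. If $b'>M$, then $J\le2M+1\le2b'$ as well. Since $2b'=j+22n$, claim 3 follows. ∎

**Proposition C.2.** There is an absolute constant $C_0\ge1$ such that $f_u$ satisfies Assumption 3.1 on $\mathcal X$ with $\kappa=C_0s^2$, for every $M$ and $u$. Its minimizer is $p^u$.

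*Proof.* Fix $x\in\mathcal X$ and write $b(j)=\lceil j/2\rceil$. Define
$$\sigma=\sum_jc_j\pi_j\mu_{b(j)},\qquad \gamma_j=\frac{c_j}{r_{b(j)}^2},\qquad \Gamma=\sum_j\pi_j\gamma_j.$$
We have $16\gamma_{j+1}\le\gamma_j\le32\gamma_{j+1}$. All active indices are at most $J$, and $\mu_b\ge1/(sr_b^2)$. Therefore
$$0<\gamma_J\le\Gamma\le s\sigma. \tag{24}$$

**Step 1: Curvature of the individual terms.** Let $e$ be a unit vector. By (9) and (15), the first sum in (21) lies between $\sigma$ and $Cs^2\sigma$. The minimum in (21) is nonnegative, so it remains to bound it by $Cs^2\sigma$.

If $J=1$, only one index is active and this minimum is zero. Assume from now on that $J\ge2$.

**Step 2: Gradients of the active terms.** Let $j\le J$. Lemma C.1 and (14) give $Q_{b(j)}\le H_j+12\le42$. By Lemmas B.2 and B.3,
$$\|\nabla H_j\|^2\le\begin{cases}Cs/r_{b(j)}^2,&j\text{ odd},\\ C/r_{b(j)}^2,&j\text{ even}.\end{cases}$$
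By the choice of exponents, $c_jB_j\|\nabla H_j\|^2\le Cs\gamma_j$ in both cases. Taking $\dot\eta=0$ bounds the minimum in (21) by
$$Cs\sum_j\gamma_jY_j^{B_j-1}. \tag{25}$$

**Step 3: The cost of switching terms off.** By Lemma C.1, at most one odd index is active, and it is $J-1$ or $J$. It contributes at most $32\gamma_J\le32\Gamma$ to the sum in (25).

For even $j$, considering $Y_j\ge1/2$ and $Y_j<1/2$ separately gives
$$Y_j^{4s-1}\le2\pi_j+2^{1-4s}.$$
The active even indices lie between $J-22n$ and $J$. Since $4s=120n$, their contribution is at most
$$2\Gamma+2^{1-120n}\cdot2\cdot32^{22n}\gamma_J=2\Gamma+2^{2-10n}\gamma_J\le3\Gamma.$$
By (24), the expression (25) is thus at most $Cs^2\sigma$. We conclude that
$$\sigma I\preceq\nabla^2f_u(x)\preceq C_0s^2\sigma I.$$

**Step 4: The minimizer.** At $x=p^u$, all overlaps equal $1$ and all $E_b$ vanish. By (10) and (22), $H_j<0$ for $j\le2M$. Only the final term is active, and its gradient is zero. Hence $\nabla f_u(p^u)=0$. ∎

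## D Proof of the lower bound

### D.1 One letter per query

**Lemma D.1.** Let $x\in\mathcal X$, let $k\le T$, and suppose $\nu_x[u_{\le k}]\le\delta$. If $u'_{\le k}=u_{\le k}$, then $f_u=f_{u'}$ on a neighborhood of $x$ in $\mathbb R^d$.

*Proof.* We express $f_u$ near $x$ by a formula involving only $v_1,\dots,v_k$. The same argument then gives the same formula for $f_{u'}$.

Let layer $k$ have position $\ell$ in block $b$. By (5),
$$0\le\xi_i(x)\le2\delta=\frac1{16s}\qquad(i\ge k). \tag{26}$$
In particular, $\tau_b(x)\le2\delta$.

**Step 1: Later terms.** By (14), $H_{2b-1}(x)\ge4-32\delta\ge2$, so $J\le2b-1$. Lemma C.1 gives $c_jH_j<\eta$ for every $j\ge2b$. These strict inequalities persist near $x$. Deleting those terms from (20) therefore changes neither the stationary threshold nor the value near $x$.

**Step 2: Earlier terms.** By (26), $\zeta(\xi_i)=\xi_i^2$ near $x$ for all $i\ge k$. So the formulas (8) for $Q_1,\dots,Q_b$ involve only $v_1,\dots,v_{k-1}$ near $x$. The same is true of $U_{b'}$ and $\tau_{b'}$ for $b'<b$.

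**Step 3: The current block.** By (26), $\rho(\tau_b)=1/s$ near $x$. At $x$, the minimizing threshold in (13) is at least
$$z_\ell-\frac1s\ge16-\frac{3\ell+2}s.$$
Every later position $\ell'>\ell$ has $z_{\ell'}\le16-(3\ell+3)/s$, which is strictly smaller. These positions can therefore be deleted from (13) near $x$. What remains involves only $v_1,\dots,v_k$. ∎

### D.2 Proof of Theorem 3.3

**Step 1: Parameters.** Set $\kappa_0=900C_0$. Given $\kappa\ge\kappa_0$, let $n$ be the largest integer with $C_0(30n)^2\le\kappa$. Then
$$C_0s^2\le\kappa\le4C_0s^2. \tag{27}$$
Let $b_0=\lceil K/(s+1)\rceil$ and $M=b_0+n$. Then $K+1\le T\le K+s^2$, and
$$d=TD^2\le Cs^2T^3\le C\kappa(K+\kappa)^3.$$
By Proposition C.2, every $f_u$ satisfies Assumption 3.1 with the given $\kappa$.

**Step 2: A random word.** Fix the method's random bits and draw $u$ uniformly. We may assume that the output lies in $\mathcal X$, since projecting it onto $\mathcal X$ cannot increase its distance to $x_\star$. Let $x^1,\dots,x^K$ be the queries, and put $x^{K+1}=\hat x$.

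Let $\mathcal A_k$ be the event that
$$\nu_{x^i}[u_{\le i}]\le\delta\qquad\text{for all }i\le k,$$
and let $\mathcal A_0$ be the sure event.

We claim that $\mathcal A_{k-1}$ is determined by $u_{\le k-1}$, and that on this event so are the first $k-1$ answers and the point $x^k$. This is clear for $k=1$. If it holds for some $k\le K$, then $\mathcal A_k$ is determined by $u_{\le k}$. On $\mathcal A_k$, Lemma D.1 shows that the answer at $x^k$ is also determined by $u_{\le k}$, and hence so is $x^{k+1}$. The claim follows by induction.

The $D$ extensions of a given prefix $u_{\le k-1}$ define disjoint sets of words. At most $1/\delta$ of these sets have $\nu_{x^k}$-mass greater than $\delta$. Since $u_k$ is uniform,
$$\mathbb P(\mathcal A_{k-1}\setminus\mathcal A_k)\le\frac1{\delta D}\le\frac1{4T}.$$
Summing over $k\le K+1$ gives $\mathbb P(\mathcal A_{K+1})\ge3/4$.

**Step 3: The remaining distance.** On $\mathcal A_{K+1}$, (5) gives $\xi_i(\hat x)\le2\delta$ for all $i>K$. This covers all layers in blocks $b_0+1,\dots,b_0+n$. Since $\xi_i(p^u)=1$,
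$$\|\hat x-p^u\|^2\ge(1-2\delta)^2\sum_{b=b_0+1}^{b_0+n}2r_b^2=(1-2\delta)^2\,2^{-b_0/n}\sum_{b=1}^\infty r_b^2.$$
Now use (4), the bound $b_0/n\le1+30K/s^2$, and $(1-2\delta)^2\ge8/9$. We obtain
$$\|\hat x-p^u\|\ge\frac13\,2^{-15K/s^2}R\ge\frac13e^{-60C_0K/\kappa}R,$$
where the last step uses (27).

For every value of the random bits, this holds with probability at least $3/4$ over $u$. Averaging over the bits shows that, for some fixed word $u$, it holds with probability at least $3/4$ over the method's randomness. ∎
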